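# A Short Proof that the Exponential Criterion Recovers the Ratio Rules of Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratio rules are leading eigenvectors of a covariance matrix, and outliers disturb them easily. Yan, Liu et al. proposed to mine them by minimizing a bounded exponential function of the reconstruction error. Their main theorem states that, for centered Gaussian data with distinct positive covariance eigenvalues, the minimizers among all $d\times k$ matrices are exactly the orthonormal bases of the leading $k$-dimensional eigenspace. In this paper, we prove this theorem by one chain of two inequalities. The first drops a square, and the second says that a weighted average is at least its smallest term. No derivative, eigenvalue interlacing or optimality theorem for principal components is used, and only the gap between the $k$-th and $(k+1)$-th eigenvalues is needed. We also prove the accompanying robustness theorem for bounded criteria and any $k<d$, with an explicit constant for Gaussian data under the exponential criterion.

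**Keywords:** Ratio Rule, Robust Statistics, Eigen System Analysis, Steady Criterion Function, Cauchy–Binet Formula.

## 1 Introduction

Many databases record how much of each product a customer buys. A ratio rule summarizes such records by a proportion, for example

*coffee : sugar : cream = 5 : 1 : 2.*

The ratio rules of a data set are the leading eigenvectors of its covariance matrix (Korn, Labrinidis et al. 1998). They minimize the mean square reconstruction error, so a few distant records can change them completely. This matters most for multiple source data streams, which are hard to clean before mining.

For this reason, (Yan, Liu et al. 2006) replace the square criterion by a Steady Criterion Function (SCF), mainly the exponential SCF $\rho_e(t)=1-e^{-ct^2}$. Their main result, Theorem 2 of that work, says that the replacement does not change the minimizers on clean Gaussian data. Their proof restricts the problem to orthonormal matrices by a lemma whose proof is omitted. It then evaluates a Gaussian integral, sets a matrix gradient to zero, and classifies the resulting invariant subspaces. The comparison of the $\binom dk$ surviving subspaces is left to the reader.

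Related questions have been studied in robust statistics. Subspaces are fitted by robust scales of the orthogonal distances in (Maronna 2005; Croux, García-Escudero et al. 2017). A logarithmic criterion for Gaussian scale mixtures is treated in (Sayde, Khater et al. 2026) by appeal to Fan's maximum principle. The closest work is (Boente, Salibián Barrera et al. 2014), which shows that principal subspaces are stochastically optimal for elliptical data. Such a stochastic comparison gives the shortest earlier route to the theorem that we know. However, that route needs an eigenvalue interlacing theorem, followed by a separate argument for uniqueness.

In this paper, we avoid both steps. For an orthonormal matrix, an increasing transform of the energy is a weighted average of $\binom dk$ fixed numbers, and the matrix affects only the weights. The minimum and all the minimizers can be read from this average.

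The ingredients are classical. The Gaussian integral is already used in (Yan, Liu et al. 2006), and describing a subspace by its orthogonal complement follows (Maronna 2005). The determinant bound that appears in our chain is a form of Fan's minimum principle (Fan 1950). Expansion in minors is a standard way to prove such bounds; see (Marcus and Moyls 1957; Beckenbach and Bellman 1961) for this circle of results, and the latter for its link with Gaussian integrals. Our contribution is to combine these ingredients into a short and complete proof.

Section 2 outlines the argument, and Section 3 fixes the notation and hypotheses. Section 4 states the results, Section 5 compares the proofs, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Overview of the Proposed Proof

The proof has two parts. The first is geometric. The reconstruction $MM^Tx$ lies in the column space of $M$. Thus the error is at least $\|N^Tx\|$, where $N$ consists of $d-k$ orthonormal columns perpendicular to that space.

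The second part is a computation. As an example, take $d=3$, $k=1$ and $X\sim\mathcal N(0,\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3))$ with $\lambda_1>\lambda_2>\lambda_3>0$. Put $a_i=1+2c\lambda_i$. The energy $J_e(m)$ of a unit vector $m$ satisfies

$$(1-J_e(m))^{-2}=m_1^2\,a_2a_3+m_2^2\,a_1a_3+m_3^2\,a_1a_2 .$$

The weights $m_i^2$ sum to one and $a_2a_3$ is the smallest product, so the best vectors are $(\pm1,0,0)^T$. The general case is the same, with the squared minors of $N$ as weights.

## 3 Background Knowledge and Problem Definition

Table 1 lists the notation.

Table 1. Notations and definitions

| Symbol | Meaning |
|---|---|
| $d,\ k$ | Numbers of attributes and of ratio rules, $1\le k\le d$ |
| $X$ | A random item in $R^d$ |
| $\Vert\cdot\Vert$ | Euclidean norm of a vector, operator norm of a matrix |
| $\mathrm{dist}$ | Distance to a set in this norm |
| $V$ | The set of $M\in R^{d\times k}$ with $M^TM=I_k$ |
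| $N_S$ | The submatrix formed by the rows of $N$ indexed by $S$ |
| $a_S$ | The product $\prod_{i\in S}a_i$ |

For a constant $c>0$, the problem is to minimize

$$J_e(M)=E\left\{1-e^{-c\|X-MM^TX\|^2}\right\}$$

over all $M\in R^{d\times k}$, with no constraint on the rank or the columns of $M$. We use two hypotheses.

**H1:** $X\sim\mathcal N(0,\Sigma)$.

**H2:** $\Sigma=\Phi\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)\Phi^T$, where $\Phi=(\varphi_1,\dots,\varphi_d)$ is orthogonal, $\lambda_1\ge\dots\ge\lambda_d>0$, and $\lambda_k>\lambda_{k+1}$ if $k<d$.

The first $k$ ratio rules are $\varphi_1,\dots,\varphi_k$.

## 4 Robust Ratio Rule Mining

### 4.1 Ratio Rules of Clean Data

**Theorem 1:** Under H1 and H2, a matrix $M\in R^{d\times k}$ minimizes $J_e$ if and only if $M=(\varphi_1,\dots,\varphi_k)O$ for some $k\times k$ orthogonal matrix $O$.

This is Theorem 2 of (Yan, Liu et al. 2006), where all the eigenvalues are assumed distinct. The proof is in the appendix.

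Note that the minimizers do not depend on $c$. The same conclusion therefore holds for the other criterion named in that work, the Cauchy SCF. Indeed, its energy is finite under H1, and

$$\ln(c+t^2)=\ln c+\int_0^\infty\bigl(1-e^{-ut^2}\bigr)\frac{e^{-cu}}{u}\,du,$$

so we may take expectations and apply Theorem 1 for each $u$.

### 4.2 Ratio Rules of Data with Outliers

For a criterion $\rho$ and a distribution $f$ on $R^d$, let

$$J_f(M)=\int\rho(\|x-MM^Tx\|)\,df(x),$$

and let $D_f$ be its set of minimizers in $R^{d\times k}$. We call $f$ *nonsingular* if it is not concentrated on a proper linear subspace. For each $r>0$ such that the set below is nonempty, define

$$\Delta(r)=\inf\{J_f(M): M\in V,\ \mathrm{dist}(M,D_f)\ge r\}-\inf J_f .$$

**Theorem 2:** Let $k<d$, let $\rho:[0,\infty)\to[0,\kappa]$ be continuous and strictly increasing, and let $f$ be nonsingular. Then $D_f$ is a nonempty subset of $V$ and $\Delta(r)>0$. If $h$ is any distribution and

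$$0\le\varepsilon<\frac{\Delta(r)}{\kappa+\Delta(r)},$$

then minimizers for $(1-\varepsilon)f+\varepsilon h$ exist, and each has distance less than $r$ from $D_f$.

Every bounded SCF satisfies these assumptions. The weighted average behind Theorem 1 also gives the value of $\Delta(r)$.

**Theorem 3:** Let $k<d$ and $\rho=\rho_e$, and let $f$ be the distribution in H1 and H2. Put $\gamma=2c(\lambda_k-\lambda_{k+1})/(1+2c\lambda_{k+1})$. For $0<r\le\sqrt2$,

$$\Delta(r)=\Bigl(1-\bigl(1+\gamma(r^2-r^4/4)\bigr)^{-1/2}\Bigr)\prod_{i>k}(1+2c\lambda_i)^{-1/2}.$$

For $k=1$, Theorems 1 and 2 give Theorem 3 of (Yan, Liu et al. 2006), by essentially their comparison of energies. Their threshold $\min\{1/3,\Delta(r)/(3\kappa)\}$ is smaller than ours because $\Delta(r)\le\kappa$. Here we read their statement as their proof requires: $\rho$ is bounded, and the Gaussian clause concerns $\rho_e$ and the distance to $\{\pm\varphi_1\}$.

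Boundedness cannot be dropped. Take $k=1<d$, $\rho(t)=\ln(1+t^2)$ and $f$ as in H1 and H2, so that $D_f=\{\pm\varphi_1\}$ by Section 4.1. Fix any $\varepsilon\in(0,1)$ and let $h$ be the point mass at $t\varphi_2$. The contaminated energy is finite and continuous, so it has a unit minimizer $m_t$, as in the proof of Theorem 2. Comparing $m_t$ with $\varphi_2$ gives

$$\varepsilon\ln\bigl(1+t^2(1-\langle m_t,\varphi_2\rangle^2)\bigr)\le(1-\varepsilon)J_f(\varphi_2).$$

Hence $|\langle m_t,\varphi_2\rangle|\to1$ and $\mathrm{dist}(m_t,D_f)\to\sqrt2$ as $t\to\infty$.

## 5 Comparison with Earlier Proofs

Written out for Theorem 1, the stochastic comparison runs as follows. One reduces to orthogonal projections and diagonalizes the residual covariance of each competing subspace. The Poincaré separation theorem bounds its eigenvalues from below by $\lambda_{k+1},\dots,\lambda_d$. A coupling of two weighted chi-square sums then gives optimality. For uniqueness, equal energies force equal eigenvalues and hence equal mean square errors, and one applies the uniqueness theorem for least square principal subspaces. Table 2 sets the three proofs side by side.

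Table 2. What each proof of Theorem 1 uses

| Task | Yan, Liu et al. | Stochastic comparison | This paper |
|---|---|---|---|
| Unconstrained $M$ | Lemma without proof | Pythagoras | Pythagoras |
| Form of the energy | Gaussian integral | Diagonalization for each subspace | Gaussian integral, expanded in minors |
| Optimality | Gradient equation, invariant subspaces, omitted comparison | Separation theorem and coupling | An average is at least its smallest term |
| Uniqueness | The same omitted comparison | Uniqueness for the square criterion | All weight lies on that term |

Our proof does not pass through the square criterion, and it uses no inequality between the eigenvalues of two matrices. Its two identities are proved in a few lines in Lemma 1. The stochastic comparison remains more general, since it covers all increasing criteria and elliptical distributions.

## 6 Conclusion and Future Work

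For Gaussian data with an eigenvalue gap, the exponential criterion recovers the span of the ratio rules because its energy is an increasing function of a weighted average. The same average gives an explicit fraction of outliers that can be tolerated. These results concern global minimizers of the population energy, and we make no claim about the convergence of the streaming algorithm. It would be useful to learn whether the weights can measure the progress of that algorithm, and to compare Theorem 3 with the maximum bias curves known for orthogonal regression (Zamar 1992).

## Appendix

We first recall the Gaussian integral and the Cauchy–Binet formula.

**Lemma 1:** (a) If $Y\sim\mathcal N(0,C)$ with $C$ positive definite, then $E\{e^{-c\|Y\|^2}\}=\det(I+2cC)^{-1/2}$.

(b) If $N\in R^{d\times p}$, $1\le p\le d$, and $A=\mathrm{diag}(a_1,\dots,a_d)$, then $\det(N^TAN)=\sum_{|S|=p}(\det N_S)^2a_S$.

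*Proof.* (a) The density of $Y$ times $e^{-c\|y\|^2}$ equals $\det(I+2cC)^{-1/2}$ times the density of $\mathcal N(0,(C^{-1}+2cI)^{-1})$.

(b) The determinant is a homogeneous polynomial of degree $p$ in the $a_i$. It is affine in each $a_i$, because $a_i$ multiplies a matrix of rank at most one. So it is a linear combination of the $a_S$ with $|S|=p$. Setting $a_i=1$ on $S$ and $a_i=0$ elsewhere shows that the coefficient of $a_S$ is $\det(N_S^TN_S)$. □

**Proof of Theorem 1:** If $k=d$, then $J_e\ge0$, with equality exactly when $MM^T=I$, as claimed. Let $k<d$. Replacing $X$ and $M$ by $\Phi^TX$ and $\Phi^TM$, we may assume $\Phi=I$. Put $A=I+2c\Sigma=\mathrm{diag}(a_1,\dots,a_d)$ and $L=\{k+1,\dots,d\}$. By H2, $a_S>a_L$ for every other set $S$ of size $d-k$.

Given any $M$, choose $N\in R^{d\times(d-k)}$ with $N^TN=I$ and $N^TM=0$. The matrix $Q=I-MM^T-NN^T$ satisfies $N^TQ=0$, so

$$\|x-MM^Tx\|^2=\|N^Tx\|^2+\|Qx\|^2. \tag{1}$$

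Since $N^TX$ has covariance $N^T\Sigma N$, equation (1) and Lemma 1 give

$$(1-J_e(M))^{-2}\ \ge\ \bigl(E\{e^{-c\|N^TX\|^2}\}\bigr)^{-2}=\det(N^TAN)=\sum_{|S|=d-k}(\det N_S)^2a_S\ \ge\ a_L. \tag{2}$$

The last step holds because the weights $(\det N_S)^2$ sum to $\det(N^TN)=1$, again by Lemma 1(b).

The first inequality is an equality exactly when $Q=0$, since $X$ has a positive density. The second is an equality exactly when $(\det N_L)^2=1$. Let $B$ consist of the first $k$ rows of $N$. The matrix $N_L^TN_L=I-B^TB$ has its eigenvalues in $[0,1]$, so its determinant is one exactly when $B=0$.

If $B=0$ and $Q=0$, then $MM^T=I-NN^T=\mathrm{diag}(I_k,0)$, which means $M=\binom O0$ with $O$ orthogonal. Conversely, for such an $M$, the condition $N^TM=0$ gives $B=0$, and then $Q=0$. So exactly these matrices attain the lower bound in (2). Since $(1-J_e)^{-2}$ increases strictly with $J_e\in[0,1)$, they are the minimizers. □

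**Proof of Theorem 2:** Let $g$ be any nonsingular distribution. Given $M$, take $N$ and $Q$ as in (1), and complete $N$ to an orthogonal matrix $(U,N)$. Then $U\in V$ and $\|x-UU^Tx\|=\|N^Tx\|$. By (1) and nonsingularity, $J_g(U)<J_g(M)$ unless $Q=0$. If $Q=0$, then $MM^T=UU^T$, so all $k$ singular values of $M$ equal one and $M\in V$.

Thus every matrix outside $V$ has larger energy than some matrix in $V$. Since $V$ is compact and $J_g$ is continuous, $D_g$ is a nonempty subset of $V$. This applies to $f$ and, as $\varepsilon<1$, to $\tilde f=(1-\varepsilon)f+\varepsilon h$. Moreover, the first infimum in $\Delta(r)$ is over a compact set disjoint from $D_f$, so $\Delta(r)>0$.

Let $M^*\in D_f$ and $\tilde M\in D_{\tilde f}$. From $J_{\tilde f}(\tilde M)\le J_{\tilde f}(M^*)$ we get

$$(1-\varepsilon)\bigl(J_f(\tilde M)-J_f(M^*)\bigr)\le\varepsilon\bigl(J_h(M^*)-J_h(\tilde M)\bigr)\le\varepsilon\kappa<(1-\varepsilon)\Delta(r).$$

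Hence $\mathrm{dist}(\tilde M,D_f)<r$. □

**Proof of Theorem 3:** We keep the notation of the proof of Theorem 1. Let $M\in V$, so that $Q=0$, and put $\delta=\mathrm{dist}(M,D_f)$. Let $M_1$ be the top $k\times k$ block of $M$, with smallest singular value $s$. For a unit vector $v$ and an orthogonal matrix $O$,

$$\left\|Mv-\tbinom O0v\right\|^2=2-2\langle Ov,M_1v\rangle .$$

Choosing $v$ with $\|M_1v\|=s$ shows that $\delta^2\ge2-2s$. Choosing $O$ from the polar decomposition of $M_1$ gives the reverse inequality. Since $M_1M_1^T+BB^T=I_k$, we obtain

$$\|B\|^2=1-s^2=\delta^2-\delta^4/4,$$

which increases with $\delta\in[0,\sqrt2]$.

Every $S\ne L$ of size $d-k$ has $a_S\ge(a_k/a_{k+1})a_L=(1+\gamma)a_L$. The total weight of these sets in (2) is $1-\det(I-B^TB)\ge\|B\|^2$. Therefore

$$(1-J_e(M))^{-2}\ge a_L\bigl(1+\gamma(\delta^2-\delta^4/4)\bigr).$$

Now take $M=(e_1,\dots,e_{k-1},\,e_k\cos\theta+e_{k+1}\sin\theta)$, where the $e_i$ are the standard basis vectors and $\cos\theta=1-r^2/2$. Then $\delta=r$, and with $N=(-e_k\sin\theta+e_{k+1}\cos\theta,\,e_{k+2},\dots,e_d)$ we have $\det(N^TAN)=a_L(1+\gamma\sin^2\theta)$. So equality holds, and the least energy with $\delta\ge r$ is

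$$1-a_L^{-1/2}\bigl(1+\gamma(r^2-r^4/4)\bigr)^{-1/2}.$$

Subtracting $\min J_e=1-a_L^{-1/2}$ gives the stated formula. □
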